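\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf 1}
\newcommand{\hK}{\widehat K}

\title{Minimax Residual Kernels for Overlapping Nonlinear Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately function evaluations can recover the covariance of overlapping nonlinear tasks.
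\citet{li} completes an exact degree-two Gaussian kernel with residuals sampled at $M$ shared states.
That kernel is unbiased, positive semidefinite, and unchanged by later queries, but its squared Frobenius error per task is of order $n/M$ for $n$ tasks.
We determine the best rate among kernels that have these three properties on all tasks reading at most $q$ rows.
Suppose that each row is read by at most $\Delta$ tasks, and that each residual $r$ satisfies $\norm r_4\le1$ and $\norm{\E[r\mid g]}_4^2\le\theta$, where $g$ is the shared factor.
With exact degree-two projections and $M$ expected evaluations per task, the minimax error is $\min\{n,\Delta q^2+n\theta\}/M$ up to absolute constants.
The upper bound rests on an exact sum-of-squares covariance identity with one random feature per row and moment bounds independent of $q$.
The lower bound allows adaptive and nonlinear algorithms.
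It concerns general tasks given by evaluations and does not cover algorithms that exploit a closed formula.
\end{abstract}

\section{Introduction}

Many audits can be run on one partly hidden table.
Each audit reads a few rows and returns a nonlinear function of their hidden values.
A linear prediction of one outcome from the others needs their covariance.
When the rows are independent, this matrix is sparse, since audits of disjoint rows are uncorrelated.

\citet{li} computes the degree-two part of the covariance analytically and estimates the remainder at $M$ shared states.
The estimate is unbiased at full residual weight.
It is positive semidefinite, so the ridge system is stable.
Its existing entries also stay fixed when a query is added.
However, sampling fills every zero entry with noise, and the error per task grows with the number of tasks.
The usual repairs give up one of the three properties.
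Masking the zeros loses positivity, tapering introduces bias, and projecting onto the positive cone changes old entries when a query arrives.

We show that sparsity is compatible with all three properties, and we find its cost.
The construction moves between two shared states one row at a time.
It averages the effect of each row along this path and along its mirror image.
The lower bound shows that every valid kernel is linear in the task, and then counts the evaluation points that such a kernel needs.

\begin{itemize}
\item For functions of at most $q$ independent rows, we construct one random feature per row from $2q^2$ evaluations. Inner products of the features are exactly unbiased for the covariance, and their moment bounds do not depend on $q$ (Theorems~\ref{thm:identity} and~\ref{thm:moments}).
\item We prove that the minimax squared error per task is of order $\min\{n,\Delta q^2+n\theta\}/M$ over the class in the abstract, for all values of the five parameters (Theorem~\ref{thm:minimax}). The lower bound survives a bounded multiplicative bias.
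\item For independent rows, bounded overlap, and bounded moments, we obtain a ridge prediction bound that is free of $n$. We also give a family of Li's rational tasks on which the shared-state predictor needs a number of states proportional to $n$ (Section~\ref{sec:prediction}).
\end{itemize}

\section{Overlapping tasks and kernel completions}
\label{sec:setting}

Row $j\in\{1,2,\ldots\}$ has a private coordinate $\epsilon_j$, and all rows share a factor $g\in\R^d$ with $d\ge1$.
These are independent standard Gaussians.
In \citet{li}, the standardized hidden value of row $j$ is $\sqrt{1-\eta}\,\epsilon_j+\sqrt\eta\,\phi_j^\top g$ for a known unit vector $\phi_j$.

A \emph{task} is a set $A$ of at most $q$ rows together with a function $H(g,\epsilon_A)$ that has a finite fourth moment.
It is \emph{private} if it does not depend on $g$, as happens when $\eta=0$.
Let $\Pi$ be the orthogonal projection onto polynomials of degree at most two, and put $r=H-\Pi H$.
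For $n$ tasks,
\[
K=\Cov(H)=K_2+K_r,\qquad K_2=\Cov(\Pi H),\quad K_r=\Cov(r).
\]
We write $|\cdot|$ for the Euclidean norm and $\norm\cdot_p$ for the $L^p$ norm.
Inside bounds, $c$ and $C$ denote positive absolute constants.

\begin{definition}[Completion]
\label{def:completion}
A \emph{completion} draws one random seed and assigns a number $\hK(H,H')$ to every pair of tasks, with the following properties.
\begin{enumerate}
\item[(a)] \emph{Query compatibility.} The entry depends only on the seed and the two tasks.
\item[(b)] \emph{Positivity.} On every finite family, $\hK\succeq0$ almost surely.
\item[(c)] \emph{Unbiasedness.} On every finite family, $\E\hK=K$.
\end{enumerate}
It has \emph{budget} $M>0$ if each entry is computed from the row sets, the exact projections, and an expected number of at most $M$ evaluations of each task involved.
Evaluation points may be chosen adaptively.
\end{definition}

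The definition allows fresh evaluations for every entry.
Our constructions evaluate each task once and reuse those values in all entries.

For $1\le\Delta\le n$ and $0\le\theta\le1$, let $\mathcal T(n,q,\Delta,\theta)$ contain the families of $n$ tasks in which each row is read at most $\Delta$ times and
\begin{equation}
\norm{r_i}_4\le1,\qquad \norm{\E[r_i\mid g]}_4^2\le\theta\qquad(i\le n).
\label{eq:class}
\end{equation}
Private tasks satisfy the second condition with $\theta=0$.
The \emph{risk} on a family is $n^{-1}\E\norm{\hK-K}_F^2$.

Li's kernel is $K_2+\omega\widehat C_r$, where $\widehat C_r$ is the sample covariance of the residuals at $M\ge2$ shared states.
At $\omega=1$ it is a completion with budget $M$.
The sample-covariance formula in that paper gives
\begin{equation}
\E\norm{\widehat C_r-K_r}_F^2
=\frac1M\Bigl[\E|r|^4-\frac{M-2}{M-1}\norm{K_r}_F^2+\frac{(\tr K_r)^2}{M-1}\Bigr]
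\ge\frac{(\tr K_r)^2-\norm{K_r}_F^2}{M}.
\label{eq:sharedstate}
\end{equation}
For private tasks with a common residual variance $\rho^2$, we have $\norm{K_r}_{\op}\le\Delta\rho^2$ by Equation~\eqref{eq:gram} below.
The risk is then at least $(n-\Delta)\rho^4/M$ on every such family.

\section{Row features and a sparse task kernel}
\label{sec:features}

Draw two independent copies $\epsilon,\epsilon'$ of the private coordinates.
Give each row an independent switching time $T_j$, uniform on $[0,1]$.
All tasks use these same draws.
For a function $f$ of the rows in $A$, and for $S\subseteq A$, put
\[
F(S)=f(\epsilon'_S,\epsilon_{A\setminus S}),\qquad
\partial_jF(S)=F(S\cup\{j\})-F(S\setminus\{j\}),\qquad
S_t=\{j\in A:T_j\le t\}.
\]
The feature of row $j\in A$ is
\begin{equation}
\psi_j(f)=\frac1{\sqrt8}\int_0^1\bigl\{\partial_jF(S_t)+\partial_jF(A\setminus S_t)\bigr\}\,dt,
\label{eq:feature}
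\end{equation}
and $\psi_j(f)=0$ for $j\notin A$.
The integrand is a step function, so the integral is a finite sum.
Let $f=\sum_Uf_U$ be the Hoeffding decomposition.
Thus $f_U$ depends on $\epsilon_U$ and has mean zero in each of those coordinates.

\begin{theorem}[Exact row features]
\label{thm:identity}
The vector $\psi(f)$ is computed from at most $2|A|^2$ evaluations of $f$.
For square-integrable functions $f,h$ of any two finite row sets,
\begin{equation}
\E[\psi_j(f)\psi_j(h)]=\sum_{U\ni j}\frac{\E[f_Uh_U]}{|U|},
\qquad\text{and hence}\qquad
\E\ip{\psi(f)}{\psi(h)}=\Cov(f,h).
\label{eq:identity}
\end{equation}
\end{theorem}

Squared one-row differences count an interaction $f_U$ once for each of its rows.
This is the overcount in the Efron--Stein inequality.
The two paths in Equation~\eqref{eq:feature} form a closed loop.
At two independent uniform positions on this loop, a given row has the same value with a probability $z$ that is uniform on $[0,1]$.
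The other rows of $U$ all agree with probability $\int_0^1z^{|U|-1}dz=1/|U|$, which cancels the overcount.

\begin{theorem}[Dimension-free moments]
\label{thm:moments}
For every finite $A$, every $p\ge4$, and every $f\in L^p$,
\[
\bigl(\E|\psi(f)|^p\bigr)^{1/p}\le115\,p\,\norm{f-\E f}_p.
\]
\end{theorem}

Appendix~\ref{app:features} proves both theorems.
The proofs use only independence of the rows, so they apply to any product law.

For private tasks, let $G=(\ip{\psi(r_i)}{\psi(r_l)})_{i,l}$.
Average $b$ independent copies to obtain
\begin{equation}
\hK_b=K_2+\frac1b\sum_{k=1}^bG_k.
\label{eq:sparsekernel}
\end{equation}

\begin{proposition}[Sparse completion]
\label{prop:private}
On private tasks, $\hK_b$ satisfies (a)--(c), uses at most $2q^2b$ evaluations per task, and is zero on pairs with disjoint row sets.
If each row is read at most $\Delta$ times and $\norm{r_i}_p\le1$ for all $i$ and some $p\ge4$, then
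\[
\frac1n\E\norm{\hK_b-K}_F^2\le\frac{C\Delta}b,\qquad
\E\norm{\hK_b-K}_{\op}\le C\Delta p^2n^{2/p}\sqrt{\frac{\log(2n)}b}.
\]
\end{proposition}

\subsection{Residual covariance with a shared factor}

For general tasks, split the residual covariance as
\[
K_r=K^{\rm s}+K^{\rm p},\qquad K^{\rm s}=\Cov(\E[r\mid g]),\quad K^{\rm p}=\E\Cov(r\mid g).
\]
Draw one value of $g$ for all tasks and form $G$ from the functions $r_i(g,\cdot)$.
Then $\E G=K^{\rm p}$.
Separately, draw a new $g$ and $J$ independent private states, and put $\zeta_i=J^{-1}\sum_{k\le J}r_i(g,\epsilon^{(k)})$.
Then $\E\zeta\zeta^\top=K^{\rm s}+K^{\rm p}/J$.
The excess $K^{\rm p}/J$ is offset by lowering the weight of $G$, so no matrix has to be subtracted.

For real $b>0$, let $[X]_b$ be $1/b$ times the sum of a Poisson$(b)$ number of independent copies of $X$.
The Poisson count belongs to the common seed.
Define
\begin{equation}
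\hK=K_2+\Bigl(1-\frac1J\Bigr)[G]_{M/(4q^2)}+[\zeta\zeta^\top]_{M/(2J)}.
\label{eq:fullkernel}
\end{equation}

\begin{proposition}[Completion with a shared factor]
\label{prop:shared}
For every integer $J\ge1$, Equation~\eqref{eq:fullkernel} is a completion with budget $M$.
With $J=\lceil1/\max\{\theta,1/n\}\rceil$, its risk on $\mathcal T(n,q,\Delta,\theta)$ is at most $C(\Delta q^2+n\theta)/M$.
\end{proposition}

Appendix~\ref{app:upper} proves both propositions.

\section{Minimax evaluation cost}
\label{sec:minimax}

\begin{theorem}[Minimax rate]
\label{thm:minimax}
For all integers $q\ge1$ and $1\le\Delta\le n$, all $\theta\in[0,1]$, and all $M>0$,
\[
c\,\frac{\min\{n,\Delta q^2+n\theta\}}M
\le\inf_{\hK}\ \sup_{\mathcal T(n,q,\Delta,\theta)}\frac1n\E\norm{\hK-K}_F^2
\le C\,\frac{\min\{n,\Delta q^2+n\theta\}}M.
\]
The infimum is over completions with budget $M$.
\end{theorem}

Shared-state sampling is therefore minimax when $\Delta q^2$ is at least of order $n$, or when $\theta$ is bounded away from zero.
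In all other regimes its risk can be lowered by a factor of order $\min\{n/(\Delta q^2),1/\theta\}$, and by no more.

The lower bound is the case $\beta=1$ of the next statement.
The case $\beta=2$ covers Li's half-weight kernel after rescaling.

\begin{theorem}[Lower bound under multiplicative bias]
\label{thm:lower}
Let $\hK$ have budget $M$ and satisfy (a) and (b).
Suppose that $K\preceq\E\hK\preceq\beta K$ on every finite family, for some $\beta\ge1$.
Then
\[
\sup_{\mathcal T(n,q,\Delta,\theta)}\frac1n\E\norm{\hK-\E\hK}_F^2
\ge c\,\frac{\min\{n,\Delta q^2+n\theta\}}{\beta M}.
\]
For $\theta=0$, it suffices that $\hK$ be defined on private tasks.
\end{theorem}

\paragraph{Why the cost is quadratic.}
Positivity and the bound on the mean force the kernel to be the Gram kernel of a linear feature map.
Small variance then makes the features of different rows nearly orthogonal.
To separate one row from the others, the map must compare points that differ only in that row.
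It must do so in about $q$ different backgrounds, since otherwise interactions are overcounted.
A dimension count shows that the $q$ rows cannot share these evaluations.
Appendix~\ref{app:lower} gives the proof.

\paragraph{Scope.}
The argument uses validity of the kernel on all tasks with at most $q$ rows, including tasks outside the family being scored.
Positivity is essential.
For private tasks with $\Delta=1$, the masked sample covariance satisfies (a) and (c) and has risk $O(1/M)$ for $M\ge2$.
Thus positivity costs a factor of order $\min\{n,q^2\}$ in this case.
The hard tasks are bounded step functions of $(g,\epsilon)$, so the theorem gives no lower bound for an algorithm restricted to rational tasks.

\section{Prediction error and a separating example}
\label{sec:prediction}

Divide $n$ tasks into sources $\mathcal S$ and queries $\mathcal Q$.
Let the outcomes $Y$ be generated by a Gaussian state independent of the seed, and put $\mu=\E Y$.
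For a fixed ridge $\tau>0$, the population predictor is
\[
p=\mu_{\mathcal Q}+K_{\mathcal{QS}}(K_{\mathcal{SS}}+\tau I)^{-1}(Y_{\mathcal S}-\mu_{\mathcal S}).
\]
Let $\widehat p$ use $\hK_b$ in place of $K$.

\begin{corollary}[Prediction error]
\label{cor:prediction}
Suppose that the tasks are private, each row is read at most $\Delta$ times, $\Var H_i\le1$, and $\norm{r_i}_4\le1$.
Then
\[
\frac1n\E|\widehat p-p|^2\le\frac{C\Delta^2}{\tau^2b}\Bigl(1+\frac\Delta\tau\Bigr).
\]
\end{corollary}

\paragraph{A rational example.}
Put $h(x)=ax^2+1/(1+x^2)$, where $a=-\frac12\Cov(\epsilon_1^2,(1+\epsilon_1^2)^{-1})>0$.
This function has Li's Schur-rational form.
It is even and uncorrelated with $x^2$, so its degree-two projection is constant.
Take sources $h(\epsilon_1),\ldots,h(\epsilon_m)$, and let the queries repeat these tasks.
Then $K_2=0$.

For every ridge and residual weight, the centered shared-state predictions lie in the range of the $m\times m$ matrix $\widehat C_r$.
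This subspace has dimension at most $M-1$ and is independent of the outcomes, whose covariance is a multiple of the identity.
The predictor therefore explains at most the fraction $(M-1)/m$ of the query variance.

The kernel $\hK_1$ uses two evaluations per task.
Its source block is diagonal, with entries $\kappa_j=(h(\epsilon_j')-h(\epsilon_j))^2/2>0$ almost surely.
The unexplained fraction is $\E[\tau^2/(\kappa_1+\tau)^2]$.
It does not depend on $m$ and tends to zero with $\tau$.

\section{Related work}

The task model, the degree-two kernel, and the three properties in Definition~\ref{def:completion} come from \citet{li}.
Control-variate covariance estimates are unbiased but can be indefinite \citep{chartier}.
Masked and localized sample covariances exploit sparsity \citep{levina,alghattas}, and positive tapers preserve positivity \citep{gaspari}.
A positive semidefinite taper that equals one on all overlapping pairs equals one on each connected component of the overlap graph.
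Such a taper cannot remove noise within a component without adding bias.

\citet{kela} show that the covariance of functions of independent latent variables is a sum of positive semidefinite matrices, one supported on the children of each variable.
Their decomposition uses exact conditional expectations.
Equation~\eqref{eq:identity} gives an unbiased rank-one sample of each piece of such a decomposition from finitely many evaluations.

The inequality of \citet{efron} is a sum of squares with bias up to a factor $q$.
The covariance identity of \citet{chatterjee} is exact and local, but it is not a sum of squares.
\citet{owen13} develops the calculus of two-point hybrids used in Appendix~\ref{app:identity} and studies which sensitivity indices admit unbiased squares.
For $f=h$, the first sum in Equation~\eqref{eq:identity} is the Shapley effect of row $j$ \citep{owen14}.
\citet{goda} estimates all these effects without bias from $q+1$ evaluations, with estimates that can be negative.
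Here each estimate is a single square.
Integration over uniform switching times goes back to the multilinear extension of \citet{gowen}.

Theorem~\ref{thm:moments} is analogous to dimension-free Riesz inequalities on the cube \citep{lust}, and its last step is the stopping-time argument of \citet{garsia}.
The point count in the lower bound is related to hypercube edge counts for two-query codes \citep{gkst}.

\section{Conclusion}

An unbiased, positive semidefinite, query-compatible kernel can preserve the sparsity of independent rows.
Over general tasks given by evaluations, its cost is quadratic in the task size, and a shared factor adds the term $n\theta$.
These two effects determine how far shared-state residual sampling can be improved.
The constants are not optimized.
We report no experiments and claim no gain at the sample sizes used by \citet{li}.

\appendix

\section{Proof of the row-feature theorems}
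\label{app:features}

\subsection{Evaluation count and covariance}
\label{app:identity}

The sets $S_t$ and $A\setminus S_t$ take at most $2|A|$ values.
Each has $|A|$ neighbors in the cube $2^A$, and each is a neighbor of another one.
Hence $2|A|^2$ evaluations suffice.

Adding unused rows does not change $\psi$, so we may assume that $f$ and $h$ have the same row set.
Let $F,F'$ be their set functions.
A product of two Hoeffding components has mean zero unless both are evaluated at the same collection of random variables.
Expanding the two differences therefore gives, for fixed $S,S'$,
\[
\E[\partial_jF(S)\,\partial_jF'(S')]
=2\sum_{U\ni j}\E[f_Uh_U]\,\one\{(U\setminus\{j\})\cap(S\triangle S')=\emptyset\}.
\]
Now average over the switching times.
For the pair $(S_s,S_t)$, and for the pair of complements, each row avoids the symmetric difference independently with probability $1-|s-t|$.
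For the two mixed pairs, this probability is $|s-t|$.
With $k=|U|$, the coefficient of $\E[f_Uh_U]$ in $\E[\psi_j(f)\psi_j(h)]$ is
\begin{align*}
\frac12\int_0^1\!\!\int_0^1\bigl\{(1-|s-t|)^{k-1}+|s-t|^{k-1}\bigr\}\,ds\,dt
&=\int_0^1(1-z)\bigl\{(1-z)^{k-1}+z^{k-1}\bigr\}\,dz\\
&=\int_0^1z^{k-1}\,dz=\frac1k.
\end{align*}
Summing over $j$ proves Theorem~\ref{thm:identity}.

\subsection{A bound for stopped integrals}

Fix an arbitrary function $F:2^A\to\R$, so that only the switching times are random.
Define
\[
Z_j(t)=\int_0^t\one\{j\notin S_u\}\,\partial_jF(S_u)\,du,\qquad
V=\int_0^1|F(S_t)|^3\,dt.
\]

\begin{lemma}
\label{lem:first}
$\E|Z(1)|\le7(\E V)^{1/3}$.
\end{lemma}

\begin{proof}
Put $w(t)=\sqrt{t(1-t)}$, $\chi_l^t=(\one\{T_l\le t\}-t)/w(t)$, and $\chi_U^t=\prod_{l\in U}\chi_l^t$.
For fixed $t$, these products form an orthonormal basis for functions of $S_t$.
Write
\[
F(S_t)=\sum_Uc_U(t)\chi_U^t,\qquad N(t)^2=\sum_Uc_U(t)^2=\E F(S_t)^2.
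\]
Then $\int_0^1N^3\le\E V$ and
\[
\partial_jF(S_t)=w(t)^{-1}\sum_{U\ni j}c_U(t)\chi^t_{U\setminus\{j\}}.
\]
Split $Z(1)=Z'+Z''$ according to $|U|=1$ and $|U|\ge2$.
Minkowski's and H\"older's inequalities give
\[
|Z'|\le\int_0^1\frac Nw\le\Bigl(\int_0^1w^{-3/2}\Bigr)^{2/3}\Bigl(\int_0^1N^3\Bigr)^{1/3}\le4(\E V)^{1/3},
\]
because the beta integral $\int_0^1w^{-3/2}=\mathrm B(1/4,1/4)$ is less than $8$.

Use the variable $y(t)=\log(t/(1-t))$, for which $dt=w^2\,dy$.
Direct calculation gives $\E\chi_l^s\chi_l^t=e^{-|y(s)-y(t)|/2}$.
The time $T_j$ is independent of $\partial_jF(S_s)$ and $\partial_jF(S_t)$.
The indicators in $Z_j''$ thus contribute the factor $1-\max\{s,t\}\le1$ to its second moment.
With $a_U(y)=|c_U(t)|w(t)$, it follows that
\[
\E|Z''|^2\le\sum_{|U|\ge2}|U|\iint_{\R^2}e^{-(|U|-1)|y-y'|/2}a_U(y)a_U(y')\,dy\,dy'.
\]
The convolution kernel has integral $4/(|U|-1)$, and $\int a_U^2\,dy=\int c_U^2\,dt$.
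Young's inequality gives $\E|Z''|^2\le8\int_0^1N^2\le8(\E V)^{2/3}$.
Finally, $4+\sqrt8<7$.
\end{proof}

\subsection{Higher moments}

\begin{lemma}
\label{lem:higher}
For $p\ge4$, we have $\E|Z(1)|^p\le(81p)^p\int_0^1\E|F(S_t)|^p\,dt$.
\end{lemma}

\begin{proof}
Let $(\mathcal F_t)$ be the filtration of $(S_t)$, and put $V^*=\sup_t\E[V\mid\mathcal F_t]^{1/3}$.
Doob's inequality in $L^{p/3}$ and Jensen's inequality give
\begin{equation}
\norm{V^*}_p\le4^{1/3}\Bigl(\int_0^1\E|F(S_t)|^p\,dt\Bigr)^{1/p}.
\label{eq:doob}
\end{equation}

Let $\sigma\le1$ be a stopping time.
On $\{\sigma<1\}$, the strong Markov property makes the remaining switching times conditionally independent and uniform on $(\sigma,1)$.
Coordinates in $S_\sigma$ no longer contribute to $Z$.
Apply Lemma~\ref{lem:first} to $F(S_\sigma\cup\cdot)$ on the remaining rows and rescale time.
This gives
\begin{equation}
\E\bigl[|Z(1)-Z(\sigma)|\bigm|\mathcal F_\sigma\bigr]
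\le7(1-\sigma)^{2/3}\,\E[V\mid\mathcal F_\sigma]^{1/3}\le7V^*.
\label{eq:bmo}
\end{equation}

The process $Z$ is continuous, adapted, and bounded, with $Z(0)=0$.
Put $Z^*=\max_t|Z(t)|$.
Let $\sigma_\lambda$ be the first time that $|Z|=\lambda$, or $1$ if there is none.
For $0<\lambda<\lambda'$, on the event $\{Z^*\ge\lambda'\}$,
\[
\lambda'-\lambda\le|Z(1)-Z(\sigma_\lambda)|+|Z(1)-Z(\sigma_{\lambda'})|.
\]
Since $\{Z^*\ge\lambda\}\in\mathcal F_{\sigma_\lambda}$, two applications of Equation~\eqref{eq:bmo} yield
\[
(\lambda'-\lambda)\Pr\{Z^*\ge\lambda'\}\le14\,\E[V^*;Z^*\ge\lambda].
\]
Take $\lambda'=(1+1/p)\lambda$, multiply by $p\lambda^{p-2}$, and integrate over $\lambda>0$.
We obtain
\[
\frac{\norm{Z^*}_p^p}{ep}\le\frac{14p}{p-1}\E[V^*(Z^*)^{p-1}]
\le\frac{56}3\norm{V^*}_p\norm{Z^*}_p^{p-1}.
\]
Equation~\eqref{eq:doob} and $\frac{56}3e\,4^{1/3}<81$ complete the proof.
\end{proof}

To prove Theorem~\ref{thm:moments}, subtract the mean of $f$ and condition on $\epsilon,\epsilon'$.
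Put $F^c(S)=F(A\setminus S)$, so that $\partial_jF(A\setminus S)=-\partial_jF^c(S)$.
Split each of the two integrals in Equation~\eqref{eq:feature} at $t=T_j$.
The parts before $T_j$ are the vectors $Z(1)$ for $F$ and $-F^c$.
The parts after $T_j$ are the same vectors for $-F^c$ and $F$, with switching times $1-T_j$.

For each fixed $S$, both $F(S)$ and $F^c(S)$ have the law of $f$ after averaging over the two states.
Lemma~\ref{lem:higher} therefore bounds each of the four parts by $81p\norm f_p$ in $L^p$.
The theorem follows from $4\cdot81/\sqrt8<115$.

\section{Proof of the upper bounds}
\label{app:upper}

\subsection{Private tasks}

Write $\psi^i=\psi(r_i)$ and $a_{il}=\sum_{j\in A_i\cap A_l}(\psi^i_j)^2$.
Then $G_{il}^2\le a_{il}a_{li}$, $a_{il}\le|\psi^i|^2$, and $\sum_la_{il}\le\Delta|\psi^i|^2$.
These bounds, and Cauchy--Schwarz within each row, give
\begin{equation}
\norm G_F^2\le\sum_{i,l}a_{il}^2\le\Delta\sum_i|\psi^i|^4,\qquad
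G\preceq\Delta\operatorname{diag}(|\psi^i|^2).
\label{eq:gram}
\end{equation}
The structural claims in Proposition~\ref{prop:private} follow from Theorem~\ref{thm:identity}.
Theorem~\ref{thm:moments} gives $\E\norm G_F^2\le C\Delta n$, which proves the Frobenius bound.
It also gives
\[
\E\norm G_{\op}^2\le\Delta^2\,\E\max_i|\psi^i|^4\le\Delta^2n^{4/p}(115p)^4.
\]
For symmetric $n\times n$ matrices $X_k$ and independent uniform signs $s_k$, \citet[Section~4.6]{tropp} gives
$\E\norm{\sum_ks_kX_k}_{\op}\le(2\log(2n)\norm{\sum_kX_k^2}_{\op})^{1/2}$.
Symmetrization thus bounds $\E\norm{\hK_b-K}_{\op}$ by $2(2\log(2n)\,\E\norm G_{\op}^2/b)^{1/2}$.
This proves the proposition.

\subsection{A shared factor}

A Poisson average satisfies $\E[X]_b=\E X$ and $\E\norm{[X]_b-\E X}_F^2=\E\norm X_F^2/b$.
Equation~\eqref{eq:fullkernel} is therefore unbiased.
It is a sum of Gram kernels, and each of its random terms costs at most $M/2$ expected evaluations per task.
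Applying Theorem~\ref{thm:moments} conditionally on $g$ again gives $\E\norm G_F^2\le C\Delta n$.

Put $\theta'=\max\{\theta,1/n\}$, so that $1/\theta'\le J\le2/\theta'$.
The mean of $J$ independent centered copies of a variable $y$ has fourth moment at most $3\E y^4/J^2$.
Use this conditionally on $g$ with $y=r_i-\E[r_i\mid g]$, for which $\norm y_4\le2$.
Then $\norm{\zeta_i}_4\le\sqrt\theta+3/\sqrt J\le4\sqrt{\theta'}$, and $\E|\zeta|^4\le256n^2\theta'^2$.
The risk is at most
\[
\frac{4q^2}M\,C\Delta+\frac{2J}M\,256n\theta'^2\le\frac{C'(\Delta q^2+n\theta)}M
\]
for an absolute constant $C'$.
This proves Proposition~\ref{prop:shared}.

The completion $K_2+[rr^\top]_M$ has risk at most $\E|r|^4/(nM)\le n/M$.
Choosing the better of the two completions proves the upper bound in Theorem~\ref{thm:minimax}.

\subsection{The ridge predictor}

Apply Equation~\eqref{eq:gram} to the functions $H_i$ and take expectations to get $\norm K_{\op}\le\Delta$.
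Put $W=(K_{\mathcal{SS}}+\tau I)^{-1}K_{\mathcal{SQ}}$, and define $\widehat W$ in the same way from $\hK_b$.
A Gram factorization of $K$ and the bound $x/(x^2+\tau)\le1/(2\sqrt\tau)$ give $\norm W_{\op}^2\le\Delta/(4\tau)$.
With $E=\hK_b-K$,
\[
\widehat W-W=\bigl((\hK_b)_{\mathcal{SS}}+\tau I\bigr)^{-1}(E_{\mathcal{SQ}}-E_{\mathcal{SS}}W).
\]
Positivity bounds the inverse by $1/\tau$.
Hence
\[
\E|\widehat p-p|^2\le\Delta\,\E\norm{\widehat W-W}_F^2
\le\frac\Delta{\tau^2}\Bigl(1+\frac\Delta{4\tau}\Bigr)\E\norm E_F^2.
\]
Proposition~\ref{prop:private} now gives Corollary~\ref{cor:prediction}.

\section{Proof of the lower bound}
\label{app:lower}

Let $\varrho$ be the supremum in Theorem~\ref{thm:lower}, and assume that it is finite.
We prove
\begin{equation}
\varrho\ge c\,\frac{\min\{n,\Delta q^2\}}{\beta M},
\qquad\text{and, for $n\ge2$,}\qquad
\varrho\ge\frac{4n\theta}{9M}.
\label{eq:twobounds}
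\end{equation}
Together these imply the theorem.
The first bound uses only private tasks.

\subsection{Labels and forced linearity}
\label{app:linear}

Lyapunov's convexity theorem states that the range of a finite nonatomic vector measure is convex \citep{lyapunov}.
For any $L$, repeated use of it partitions $\R$ into $L$ cells that each carry the fraction $1/L$ of the Gaussian integrals of $1$, $x$, and $x^2$.
Let the \emph{label} $\alpha_j\in[L]$ be the cell that contains $\epsilon_j$.
The labels are independent and uniform.
For a function $f$ of finitely many labels, $\E[fm]=\E f\,\E m$ for every monomial $m$ of degree at most two.
Thus $\Pi f=\E f$.

Put $D=\lfloor n/\Delta\rfloor$.
Consider the finite family of all tasks with row set $A\subseteq[D]$, $|A|\le q$, that are $\{-1,0,1\}$-valued functions of $\alpha_A$.
By positivity, $\hK(f,h)=\ip{\phi(f)}{\phi(h)}$ for random vectors $\phi(f)$.
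If $\sum_fc_ff$ is constant, then $|\sum_fc_f\phi(f)|^2$ has mean zero and vanishes almost surely.
Apply this to a basis of the space of such relations.
Almost surely, $\phi$ then extends to a linear map on the span of the family, and it annihilates constants.
For each fixed $f$ in the span,
\begin{equation}
\Var f\le\E|\phi(f)|^2\le\beta\Var f.
\label{eq:isometry}
\end{equation}
For $z\in[L]^A$ write $v_z^A=\phi(\one\{\alpha_A=z\})$, and put $u_{ja}=v_a^{\{j\}}$.
In particular, $\sum_au_{ja}=0$.

Run the algorithm for the diagonal entry of the zero task with row set $A$.
Let $X_A\subseteq[L]^A$ contain the label strings of the points that it evaluates, so that $\E|X_A|\le M$.
Suppose that $x,y\notin X_A$.
The task $\one\{\alpha_A=x\}-\one\{\alpha_A=y\}$ has zero projection and returns zero at each of those points.
With the same seed, the algorithm makes the same evaluations and gives the same output, which is zero.
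Therefore
\begin{equation}
v_x^A=v_y^A\qquad\text{for all }x,y\notin X_A.
\label{eq:unqueried}
\end{equation}

\subsection{From small variance to nearly orthogonal rows}

Let $\Gamma$ be the Gram matrix of the $DL$ vectors $u_{ja}$.
Put $E=\Gamma-\E\Gamma$, with $L\times L$ blocks $E_{jl}$.
On each of the $D$ rows, place $\Delta$ tasks whose values on the $L$ labels are independent Bernoulli$(1/4)$ variables.
Add zero tasks with empty row sets to reach $n$ tasks.
Every resulting family is private and belongs to $\mathcal T(n,q,\Delta,\theta)$.

Write the vector of values of a task as $1/4+\sqrt{3/16}\,z$.
The entries of $z$ are independent, with mean zero, variance one, and $\Var z_a^2=4/3$.
An entry of $\hK-\E\hK$ equals $\frac3{16}z^\top E_{jl}z'$.
For distinct tasks, the mean of $(z^\top E_{jl}z')^2$ over $z,z'$ is $\norm{E_{jl}}_F^2$.
For a diagonal entry, the mean of $(z^\top E_{jj}z)^2$ is at least the variance
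\[
2\sum_{a\ne b}(E_{jj})_{ab}^2+\frac43\sum_a(E_{jj})_{aa}^2\ge\norm{E_{jj}}_F^2.
\]
Hence $n\varrho\ge(3/16)^2\Delta^2\,\E\norm E_F^2$.
Equation~\eqref{eq:isometry} also gives $0\preceq\E\Gamma\preceq\beta I/L$ and $\E\tr\Gamma\ge D(1-1/L)$.
Fix any number
\begin{equation}
\Lambda>4\Bigl(\frac{16}3\Bigr)^2\frac{n\varrho}{\Delta^2D}.
\label{eq:Lambda}
\end{equation}
Since $\norm{\E\Gamma}_F^2\le\beta^2D/L$, we have $\E\norm\Gamma_F^2\le\Lambda D/4$ for all large $L$.

Let $P$ project onto the eigenspaces of $\sum_{j,a}u_{ja}u_{ja}^\top$ with eigenvalue at most $\Lambda$.
The discarded eigenvalues sum to at most $\norm\Gamma_F^2/\Lambda$.
Replace $\phi$ by $P\phi$, keeping the same notation.
This preserves linearity, Equation~\eqref{eq:unqueried}, and the upper bound in Equation~\eqref{eq:isometry}.
With $m_j=\sum_a|u_{ja}|^2$, for all large $L$ we now have
\begin{equation}
\sum_{j,a}\ip w{u_{ja}}^2\le\Lambda|w|^2\quad\text{for every }w,
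\qquad
\frac1D\sum_j\E m_j\ge\frac12.
\label{eq:bessel}
\end{equation}

By Equation~\eqref{eq:unqueried} and $\sum_au_{ja}=0$, the vectors $u_{ja}$ with $a\in X_{\{j\}}$ span all the vectors of row $j$.
Consequently,
\begin{equation}
m_j\le\Lambda\min\{L,|X_{\{j\}}|\}.
\label{eq:rank}
\end{equation}

\subsection{Counting evaluation points}

Two strings are \emph{$j$-neighbors} if they differ in coordinate $j$ and nowhere else.

\begin{lemma}[Neighbor count]
\label{lem:count}
Let $Y\subseteq[L]^A$.
Let $c_j(Y)$ be the number of values taken by $x_j$ among those $x\in Y$ that have a $j$-neighbor in $Y$.
Then $\sum_jc_j(Y)\le2|Y|$.
\end{lemma}

\begin{proof}
Map $x$ to $\sum_je_{j,x_j}\in\R^{A\times[L]}$.
The images span a space of dimension at most $|Y|$.
This space contains $e_{j,a}-e_{j,b}$ for each pair of $j$-neighbors with values $a,b$.
For fixed $j$, these differences involve $c_j(Y)$ coordinates, two at a time, so they span at least $c_j(Y)/2$ dimensions.
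Different rows use orthogonal coordinate blocks.
\end{proof}

\begin{lemma}[Quadratic cost]
\label{lem:quadratic}
With $\ell=\min\{q,\lfloor\sqrt D\rfloor\}$, we have $\Lambda\ge\ell^2/(144\beta M)$.
\end{lemma}

\begin{proof}
Equations~\eqref{eq:bessel} and~\eqref{eq:rank} give $\Lambda\ge1/(2M)$, which settles $\ell\le2$.
Assume $\ell\ge3$, and put $k=\lceil\ell/2\rceil\ge2$.

\emph{Random row sets.}
Independently of the seed, choose a uniform $\ell$-set $A\subseteq[D]$, a uniform $j\in A$, and a uniform $(k-1)$-set $U\subseteq A\setminus\{j\}$.
Put $W=U\cup\{j\}$ and $B=A\setminus\{j\}$.
For a row set $I$, define
\[
Q(I,j)=\sum_{z\in[L]^I}\sum_a\ip{v_z^I}{u_{ja}}^2.
\]
For fixed $I$, Equations~\eqref{eq:isometry} and~\eqref{eq:bessel} give
\[
\sum_{j\le D}\E Q(I,j)\le\Lambda\sum_z\E|v_z^I|^2\le\Lambda\beta.
\]
Given $W$, the row $j$ is uniform on $W$.
Given $B$, it is uniform on $[D]\setminus B$.
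Hence
\begin{equation}
\E Q(W,j)\le\frac{\Lambda\beta}k,\qquad
\E Q(B,j)\le\frac{\Lambda\beta}{D-\ell+1}.
\label{eq:Q}
\end{equation}

\emph{Reduction to evaluated points.}
Work on the event $|X_A|\le L^2/2$.
Let $\bar v$ be the common vector in Equation~\eqref{eq:unqueried}.
Put $w_x=v_x^A-\bar v$, which vanishes outside $X_A$.
By linearity and $\sum_au_{ja}=0$,
\begin{equation}
m_j=\sum_{x\in[L]^A}\ip{v_x^A}{u_{j,x_j}}=\sum_{x\in X_A}\ip{w_x}{u_{j,x_j}}.
\label{eq:mj}
\end{equation}
For $I\in\{W,B\}$ and $z\in[L]^I$, put $w_z^I=\sum_{x:x_I=z}w_x$.
Since $|I|\ge2$, at most half of the patterns $z$ occur in $X_A$.
Match each occurring pattern $z$ with a distinct absent pattern $z'$.
Then $w_z^I=v_z^I-v_{z'}^I$, while $w_{z'}^I=0$ for every absent pattern.
It follows that
\begin{equation}
\sum_z\sum_a\ip{w_z^I}{u_{ja}}^2\le2Q(I,j).
\label{eq:wQ}
\end{equation}

\emph{Paired and unpaired points.}
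Call $z\in[L]^W$ \emph{paired} if some $x\in X_A$ with $x_W=z$ has a $j$-neighbor in $X_A$.
Let $N_j$ be the number of paired patterns.
Their total contribution to Equation~\eqref{eq:mj} is $\sum_{z\text{ paired}}\ip{w_z^W}{u_{j,z_j}}$.
Every remaining $x\in X_A$ has no $j$-neighbor in $X_A$.
For these points, $w_x=w^B_{x_B}$ and the patterns $x_B$ are distinct.
Cauchy--Schwarz and Equation~\eqref{eq:wQ} give
\begin{equation}
m_j\le\sqrt{2N_jQ(W,j)}+\sqrt{2|X_A|\,Q(B,j)}.
\label{eq:split}
\end{equation}

Fix $A$, $U$, and the seed, and partition $X_A$ into classes $Y$ according to $x_U$.
For $j\in A\setminus U$, any two $j$-neighbors lie in the same class, so $N_j=\sum_Yc_j(Y)$.
Lemma~\ref{lem:count} gives $\sum_{j\in A\setminus U}N_j\le2|X_A|$.
Given $A$ and $U$, the row $j$ is uniform on $A\setminus U$.
Thus
\begin{equation}
\E N_j\le\frac{2M}{\ell-k+1}.
\label{eq:Nj}
\end{equation}

\emph{Averaging.}
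The event $|X_A|>L^2/2$ has probability at most $2M/L^2$, and $m_j\le\Lambda L$ always.
Take expectations in Equation~\eqref{eq:split}, using Cauchy--Schwarz and Equations~\eqref{eq:bessel}, \eqref{eq:Q}, and~\eqref{eq:Nj}.
We obtain
\[
\frac12\le\sqrt{\frac{4M\Lambda\beta}{k(\ell-k+1)}}+\sqrt{\frac{2M\Lambda\beta}{D-\ell+1}}+\frac{2M\Lambda}L
\le\frac{6\sqrt{M\Lambda\beta}}\ell+\frac{2M\Lambda}L.
\]
The last step uses $k(\ell-k+1)\ge\ell^2/4$ and $D-\ell+1\ge\ell^2/2$.
Let $L\to\infty$.
\end{proof}

Now let $\Lambda$ decrease to the right side of Equation~\eqref{eq:Lambda}.
Since $\Delta D\ge n/2$ and $\Delta\ell^2\ge\min\{\Delta q^2,n/8\}$, Lemma~\ref{lem:quadratic} proves the first bound in Equation~\eqref{eq:twobounds}.

\subsection{The shared-factor term}

Assume $\theta>0$ and $n\ge2$, and take $L$ even.
Applying the two-cell partition to $g_1$ gives a function $s(g)\in\{-1,1\}$ that is orthogonal to all polynomials of degree at most two.
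For every function $f$ on $[L]$, the task $sf(\alpha_j)$ has zero projection.
Repeat Appendix~\ref{app:linear} for these tasks, with $j\le n$ and $f\in\{-1,0,1\}^L$.
Include also the tasks $s$ and $\sqrt\theta\,s$ with empty row set.
This gives a linear map $\phi$ that satisfies Equation~\eqref{eq:isometry}.

Fix $j$, and put $\sigma_a=\ip{\phi(s\one\{\alpha_j=a\})}{\phi(s)}$.
Comparison with the zero task shows that $\sigma_a=0$ for $a\notin X_{\{j\}}$.
The sum $\kappa=\sum_a\sigma_a=\hK(s,s)$ does not depend on $L$.
It has a finite second moment because $\varrho<\infty$.
By Cauchy--Schwarz,
\[
1\le\E\kappa\le\bigl(M\,\E|\sigma|^2\bigr)^{1/2}.
\]
For a fixed unit vector $f\in\R^L$, the function $sf(\alpha_j)$ has variance $1/L$.
Equation~\eqref{eq:isometry} therefore gives $|\E\sigma|\le\beta/\sqrt L$.

Choose $f$ uniformly among sign vectors with sum zero.
Then $\E_f[f_af_b]=-1/(L-1)$ for $a\ne b$, and $\hK(sf(\alpha_j),s)=f^\top\sigma$.
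Consequently,
\[
\E_f\Var(f^\top\sigma)\ge\E|\sigma|^2-\frac{\E\kappa^2}{L-1}-2|\E\sigma|^2\ge\frac1M-O(1/L).
\]
For each $j\le\lfloor n/2\rfloor$, choose a vector $f_j$ whose variance is at least this average.
Use the tasks $sf_j(\alpha_j)$ together with $\lceil n/2\rceil$ copies of $\sqrt\theta\,s$.
The first group has conditional mean zero given $g$, so the family belongs to $\mathcal T(n,q,\Delta,\theta)$.
The entries between the two groups give
\[
n\varrho\ge2\lfloor n/2\rfloor\lceil n/2\rceil\,\theta\Bigl(\frac1M-O(1/L)\Bigr).
\]
Let $L\to\infty$ and use $2\lfloor n/2\rfloor\lceil n/2\rceil\ge4n^2/9$.
This proves the second bound in Equation~\eqref{eq:twobounds} and completes the proof of Theorems~\ref{thm:lower} and~\ref{thm:minimax}.

\end{document}
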